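# A short proof of the recentering bound for multiple cuts in the analytic center cutting plane method

Claude

*Autonomous unpublished manuscript*

### Abstract

Goffin and Vial showed that, when $p$ central cuts are added at an approximate analytic center, a new approximate center is reached from their optimal restoration point in $O(p\log(p+1))$ damped Newton steps. The constant depends only on the centering tolerance and on the length of the restoration step. We give a short proof of this theorem, for the primal, dual and primal–dual scalings, with an explicit bound no larger than theirs. The proof is one identity for the products of the primal and dual variables: after the restoration step the old products remain close to 1, and the new ones are known exactly.

The same estimate yields the convergence theorem. If the target set lies in the unit cube of $\mathbb R^n$ and contains a ball of radius $\varepsilon$, and each call to the oracle returns at most $\bar p$ central cuts, then the method generates $O(\bar p^2n^2\varepsilon^{-2}\log(\bar p/\varepsilon))$ cuts. No relation between $\bar p$ and $n$ is needed.

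**Keywords** Analytic center, Cutting plane method, Multiple cuts, Damped Newton method.

## 1 Introduction

The complexity of the analytic center cutting plane method (ACCPM) with one central cut per iteration was established by Goffin, Luo and Ye [2]. Ye [10] extended the analysis to several central cuts, restoring feasibility along a primal direction due to Mitchell and Todd [6].

Goffin and Vial treated two cuts in [3] and any number $p$ in [4]; see also their survey [5]. They choose the direction that maximizes the product of the new variables over Dikin's ellipsoid. Their main theorem [4, Theorem 5.4] states that $O(p\log(p+1))$ damped Newton steps then restore centrality, whatever the data and the scaling. Related bounds were later obtained for the homogeneous method [8], for orthonormalized cuts [7] and for conic cuts [1].

The proof in [4] estimates the primal and the dual potential separately along the restoration direction. This requires comparisons between Dikin's ellipsoids in different scalings, bounds on the first order terms, and bounds on the potentials near the exact center (Lemmas 3.6, 3.7, 5.1–5.3 and Corollary 3.2 there).

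We show that these estimates can all be dropped. The sum of the two potentials depends only on the products $x_is_i$, and the scaled primal and dual restoration directions are opposite vectors. Multiplying out therefore gives feasibility and the potential bound together, in a few lines (Lemma 5.1). Two further arguments become shorter. The optimality of the direction follows from the Cauchy–Schwarz and arithmetic–geometric mean inequalities, without multipliers. The decrease of the dual potential follows from Lemma 5.1, without the correlation matrix argument of [4].

The direction, the relation $p\beta\gamma=e$ that it satisfies, and the use of the primal–dual potential as a proximity measure are due to [4]. Expanding the products of updated primal and dual variables is the usual way to analyze a primal–dual Newton step [9, 11], and it was applied to a single cut in [2]. Our observation is that it also settles the case of $p$ cuts, in all three scalings, even though the restored pair is far from centered. Section 3 is textbook material [9, 11], proved here so that the paper relies on no outside result. The determinant argument in Section 5.2 comes from [2, 10]; we modify it slightly to allow any $\bar p$.

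As in [4], the count of Newton steps excludes the computation of the restoration direction. That separate question is studied in [4, Section 6], and we do not revisit it.

## 2 Analytic center cutting plane method

### 2.1 Cutting planes

We look for a point of a convex set $C\subset\mathbb R^n$. Throughout, $e$ is the vector of ones, norms are Euclidean, products and powers of vectors are componentwise, and $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$.

**Assumption 2.1** *The set $C$ lies in the cube $0\le y\le e$ and contains a ball of radius $\varepsilon>0$. In particular $\varepsilon\le 1/2$.*

**Assumption 2.2** *Queried at $y$, the oracle either reports that $y\in C$, or returns a matrix $B=(a_1,\dots,a_p)$ with $p\ge1$ unit columns such that $B^Tz\le B^Ty$ for all $z\in C$.*

The cube and the cuts found so far define a polytope $\{y: A^Ty\le c\}$ containing $C$. The matrix $A$ has $m$ unit columns and rank $n$.

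### 2.2 Analytic center

An *interior pair* $(x,s)$ satisfies
$$Ax=0,\quad x>0,\qquad s=c-A^Ty>0\ \text{ for some } y .$$
Fix $0<\theta<1$. The pair, or the point $y$, is a *$\theta$-center* if $\|e-xs\|\le\theta$. The primal and dual potentials are
$$\varphi_P(x)=-c^Tx+\sum_{i=1}^m\log x_i,\qquad \varphi_D(s)=\sum_{i=1}^m\log s_i .$$

Let $\psi(t)=t-\log(1+t)$ for $t>-1$. This function is nonnegative, and it increases as $t$ moves away from $0$ on either side. An interior pair has $c^Tx=s^Tx$, so its *gap* is
$$\Psi(x,s):=-m-\varphi_P(x)-\varphi_D(s)=\sum_{i=1}^m\psi(x_is_i-1)\ \ge\ 0. \tag{1}$$

### 2.3 The method

**Initialization** Take the cube, with its center $y^0=e/2$ and the pair $x=2e$, $s=e/2$.

**Basic step** Query the oracle at the current $\theta$-center $y^k$. Stop if $y^k\in C$. Otherwise add the $p_k$ cuts $B_k^Ty\le B_k^Ty^k$ and compute a $\theta$-center $y^{k+1}$ of the new polytope.

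After $k$ such steps there are $m_k=2n+p_0+\dots+p_{k-1}$ constraints.

## 3 Two standard properties

**Lemma 3.1** *If $\|h\|<1$, then $\sum_i\psi(h_i)\le\psi(-\|h\|)$.*

**Proof** Use $\psi(t)=\sum_{k\ge2}(-t)^k/k$ and $\sum_i|h_i|^k\le\|h\|^k$ for $k\ge2$. ■

A Newton step replaces an interior pair $(x,s)$ by $(x(e+th_x),\,s(e+th_s))$, where $h_x\in\ker AX$ and $h_s\in\operatorname{range}S^{-1}A^T$. There are three versions.

- *Primal.* Here $h_s=0$, and $h_x$ is the orthogonal projection of $e-xs$ on $\ker AX$. Then $e-h_x=x\bar s$ with $\bar s-s\in\operatorname{range}A^T$. If $\|h_x\|\le\theta$, the method stops with the $\theta$-center $(x,\bar s)$.
- *Dual.* Here $h_x=0$, and $h_s$ is the orthogonal projection of $e-xs$ on $\operatorname{range}S^{-1}A^T$. Then $e-h_s=\bar xs$ with $A\bar x=0$. If $\|h_s\|\le\theta$, the method stops with the $\theta$-center $(\bar x,s)$.
- *Primal–dual.* Here $h_x+h_s=(xs)^{-1}-e$. Equivalently, with $v=(xs)^{1/2}$, the vectors $vh_x$ and $vh_s$ form an orthogonal decomposition of $v^{-1}-v$. The method stops if $\|e-xs\|\le\theta$.

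Write $h=(h_x,h_s)$ and $\lambda=(e-xs)^T(h_x+h_s)/\|h\|$. The damped step length is given by $t\|h\|=\lambda/(1+\lambda)$.

**Lemma 3.2** *From an interior pair $(x,s)$, each method finds a $\theta$-center in at most $\Psi(x,s)/\sigma$ damped steps. Here $\sigma=\psi(\theta)$ for the primal and dual methods, and $\sigma=\psi\big(\frac{\theta}{2(1+\theta)}\big)$ for the primal–dual method.*

**Proof** We check below that $\lambda>0$, so $t\|h\|<1$ and the new pair is interior. Since $c^T(xh_x)=(xs)^Th_x$ and $(xs)^Th_s=0$, the step changes $\Psi$ by
$$-t\lambda\|h\|+\sum_i\psi(th_i)\ \le\ -\frac{\lambda^2}{1+\lambda}+\psi\Big(-\frac{\lambda}{1+\lambda}\Big)=-\psi(\lambda).$$
As $\Psi\ge0$, it suffices to bound $\lambda$ from below whenever the method does not stop.

In the primal and dual cases, $\lambda=\|h\|>\theta$. In the primal–dual case, put $\delta=\|v^{-1}-v\|$ and $\mu=\min_iv_i$. Then $\lambda\|h\|=\delta^2$ and $\mu\|h\|\le\delta$, so $\lambda\ge\mu\delta$. If $\mu<1/2$, then $\mu\delta\ge1-\mu^2>3/4$. Otherwise, use $v_i\le1+\delta$ to get $\theta<\|e-v^2\|\le(1+\delta)\delta$. This forces $\delta>\theta/(1+\theta)$, and so $\lambda\ge\theta/(2(1+\theta))$. ■

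## 4 Multiple central cuts

Let $(x,s)$ be a $\theta$-center with $s=c-A^Ty$, and let the oracle return $B$ at $y$. The new polytope has data $\tilde A=(A,B)$ and $\tilde c=(c,B^Ty)$. Let $D$ be one of the scalings $X$, $S^{-1}$, $(XS^{-1})^{1/2}$. The *optimal restoration direction* of [4] solves the two problems
$$\max\Big\{\prod_{i=1}^p\beta_i:\ \beta>0,\ A\Delta x+B\beta=0,\ \|D^{-1}\Delta x\|\le1\Big\}, \tag{2}$$
$$\max\Big\{\prod_{i=1}^p\gamma_i:\ \gamma>0,\ B^T\Delta y+\gamma=0,\ \|DA^T\Delta y\|\le1\Big\}. \tag{3}$$

Put $H=AD^2A^T$ and $V=B^TH^{-1}B$. The center $z$ of the ball in $C$ satisfies $B^T(y-z)>0$. Hence $B\beta\ne0$, and $\beta^TV\beta>0$, for every nonzero $\beta\ge0$. The strictly convex function $\frac p2\beta^TV\beta-\sum_i\log\beta_i$ thus tends to $+\infty$ at the boundary of the positive orthant and at infinity. Let $\beta$ be its minimizer, and define
$$\gamma=V\beta,\qquad \Delta y=-H^{-1}B\beta,\qquad \Delta s=-A^T\Delta y,\qquad \Delta x=-D^2\Delta s,\qquad u=D\Delta s. \tag{4}$$

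**Lemma 4.1** *The vectors (4) satisfy*
$$p\beta\gamma=e,\qquad D^{-1}\Delta x=-u,\qquad \|u\|=1, \tag{5}$$
*and they give the unique solutions of (2) and (3).*

**Proof** The first relation is the stationarity condition for $\beta$; it shows that $\gamma>0$. The second holds by definition. For the third, $\|u\|^2=\Delta y^TH\Delta y=\beta^T\gamma=1$. Also $A\Delta x=H\Delta y=-B\beta$ and $B^T\Delta y=-\gamma$, so the vectors are feasible for (2) and (3).

Any feasible $(\Delta x',\beta')$ and $(\Delta y',\gamma')$ satisfy
$$p\Big(\prod_i\beta'_i\gamma'_i\Big)^{1/p}\le\beta'^T\gamma'=(D^{-1}\Delta x')^T(DA^T\Delta y')\le1 .$$
The vectors (4) give equality, so they are optimal for both problems. Any other optimal solution of one problem also gives equality when paired with our solution of the other, and the equality conditions force it to coincide with (4). ■

For a step $\alpha>0$, the *restored pair* is
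$$\tilde x=\begin{pmatrix}x+\alpha\Delta x\\ \alpha\beta\end{pmatrix},\qquad \tilde s=\begin{pmatrix}s+\alpha\Delta s\\ \alpha\gamma\end{pmatrix}. \tag{6}$$
It satisfies $\tilde A\tilde x=0$ and $\tilde s=\tilde c-\tilde A^T(y+\alpha\Delta y)$.

## 5 Convergence analysis

Let $0<\alpha<1-\theta$, and set
$$\eta=\theta+\alpha(\theta+\alpha)<\theta+\alpha<1,\qquad K=\alpha^2+\psi(-\eta).$$

### 5.1 Recovering the new analytic center

**Lemma 5.1** *For each of the three scalings, $(\tilde x,\tilde s)$ is an interior pair of the new polytope, and its gap satisfies*
$$\Psi(\tilde x,\tilde s)\le p\log\frac p{\alpha^2}-p+K. \tag{7}$$

**Proof** By (5), the $m$ old products are
$$(x+\alpha\Delta x)(s+\alpha\Delta s)=(D^{-1}x-\alpha u)(Ds+\alpha u)=xs+\alpha(D^{-1}x-Ds)\,u-\alpha^2u^2. \tag{8}$$
For the three scalings, $D^{-1}x-Ds$ equals $e-xs$, $xs-e$ and $0$ respectively. Since $\|u\|=1$, the vector (8) is within distance $\theta+\alpha\theta+\alpha^2=\eta<1$ of $e$. The same holds for all shorter steps, so no factor on the left of (8) passes through zero. Hence the pair is interior.

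By Lemma 3.1, the old products contribute at most $\psi(-\eta)$ to the sum (1). By (5), the $p$ new products all equal $\alpha^2/p$. They contribute exactly $\alpha^2-p+p\log(p/\alpha^2)$. ■

Lemmas 5.1 and 3.2 together give the main theorem.

**Theorem 5.2** *Under Assumptions 2.1 and 2.2, let $p$ central cuts be added at a $\theta$-center, and let $0<\alpha<1-\theta$. Form the restored pair (6) with any of the three scalings. From this pair, each of the three damped Newton methods finds a $\theta$-center of the new polytope in at most*
$$\frac1\sigma\Big(p\log\frac p{\alpha^2}-p+K\Big)$$
*steps. For fixed $\theta$ and $\alpha$ this is $O(p\log(p+1))$, independently of $m$, $n$ and the data.*

**Remark 5.1** The explicit bound of [4, Theorem 5.4] is the same expression with $K$ replaced by
$$K'=\frac{2\theta^2}{1-\theta^2}-2\alpha-2\log(1-a),\qquad a=\frac\alpha{1-\theta}.$$
(The report prints the first term with the opposite sign. This is a misprint, as it would make the bound negative for $\theta$ near 1.) We have $K\le K'$. Indeed, $1-\eta=(1-\theta)(1+\alpha)(1-a)$ gives
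$$K=\psi(-\theta)-\alpha\theta-\log(1+\alpha)-\log(1-a).$$
Moreover $\psi(-\theta)\le\frac{\theta^2}{2(1-\theta)}\le\frac{2\theta^2}{1-\theta^2}$, and $-\log(1+\alpha)\le-2\alpha-\log(1-\alpha)\le-2\alpha-\log(1-a)$.

**Remark 5.2** An approximate minimizer is enough. Suppose that $\beta>0$ and $\|p\beta(V\beta)-e\|\le\zeta<1$. Divide $\beta$ by $(\beta^TV\beta)^{1/2}$ and use (4). Then $\|u\|=\beta^T\gamma=1$ and $p\beta\gamma\ge\frac{1-\zeta}{1+\zeta}e$. The old products are bounded as before, and the right side of (7) grows by at most $p\log\frac{1+\zeta}{1-\zeta}$.

### 5.2 Convergence of ACCPM

Let $P$ and $\tilde P$ be the maxima of the dual potential before and after the cuts are added. Define $\tau_i>0$ by $\tau_i^2=a_i^T(AS^{-2}A^T)^{-1}a_i$.

**Lemma 5.3** *There is a constant $q\ge1$, depending only on $\theta$ and equal to $1$ for $\theta\le1/4$, such that*
$$\tilde P\le P+\sum_{i=1}^p\log\big(q(p+1)\tau_i\big).$$

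**Proof** The statement does not involve the scaling or the step used by the algorithm, so we may choose them. Take $D=S^{-1}$. By (1), applied to $\tilde x$ and an arbitrary interior dual point of the new polytope,
$$\tilde P\le-(m+p)-\varphi_P(\tilde x)=\varphi_D(\tilde s)+\Psi(\tilde x,\tilde s).$$
The Cauchy–Schwarz inequality and $\Delta y^TH\Delta y=1$ give $\gamma_i=-a_i^T\Delta y\le\tau_i$. Thus $\varphi_D(\tilde s)\le P+\sum_i\log(\alpha\tau_i)$, and (7) yields
$$\tilde P\le P+\sum_{i=1}^p\log\tau_i+\Big(p\log\frac p\alpha-p+K\Big).$$
For general $\theta$, take $\alpha=(1-\theta)/2$ and $q=\exp(K)/\alpha$. If $\theta\le1/4$, regard the pair as a $1/4$-center and take $\alpha=1/2$. Then $K=\log\frac83-\frac38<\log2$, so the last bracket is at most $p\log p+\log2\le p\log(p+1)$. ■

**Theorem 5.4** *Under Assumptions 2.1 and 2.2, suppose that each call to the oracle returns at most $\bar p$ cuts. If the first $k$ calls all return cuts, then $m=m_k$ satisfies*
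$$\frac{\varepsilon^2}{q^2(\bar p+1)^2}<\frac{\frac n2+\frac65n^2\log\big(1+\frac m{8n^2}\big)}{m}. \tag{9}$$
*Consequently, for fixed $\theta$, the method finds a point of $C$ after generating $O(\bar p^2n^2\varepsilon^{-2}\log(\bar p/\varepsilon))$ cuts.*

For $\theta=1/4$, the value used in [4], the failure of (9) is exactly the stopping condition of [4, Theorem 5.6].

**Proof** Put $w=q^2(\bar p+1)^2$ and $L=n\log(1+m/(8n^2))$. Let $\tau_{ij}$ denote $\tau_i$ at iteration $j<k$. The initial maximum of the dual potential is $2n\log\frac12$. At the center of the ball in $C$, every slack is at least $\varepsilon$. Lemma 5.3 therefore gives
$$\varepsilon^{2m}\le\Big(\frac14\Big)^{2n}\prod_{i,j}w\tau_{ij}^2. \tag{10}$$

At $y^j$, the faces of the cube contribute at least $8I$ to $AS^{-2}A^T$. Each earlier cut passes through a point of the cube, so its slack is at most $\sqrt n$. Hence
$$AS^{-2}A^T\succeq G_j:=8I+\frac1n\sum_{l<j}B_lB_l^T .$$
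Let $t_j$ be the trace of $M_j=\frac1nB_j^TG_j^{-1}B_j$. Then $\sum_i\tau_{ij}^2\le nt_j$, and $\det G_{j+1}/\det G_j=\det(I+M_j)\ge1+t_j$. Since $\det G_k\le(\operatorname{tr}G_k/n)^n\le(8+m/n^2)^n$, we get $\sum_j\log(1+t_j)\le L$. Using $t/(1+t)\le\log(1+t)$, it follows that
$$\sum_{i,j}\frac{\tau_{ij}^2}{1+t_j}\le nL,\qquad \prod_{i,j}(1+t_j)\le\exp(\bar pL).$$

In (10), divide each $w\tau_{ij}^2$ by $1+t_j$, and apply the arithmetic–geometric mean inequality to the $m$ factors. This gives
$$m\varepsilon^2\le\exp(\bar pL/m)\Big(\frac n2+wnL\Big). \tag{11}$$

Suppose that (9) fails, that is, $m\varepsilon^2\ge w(\frac n2+\frac65nL)$. As $w\ge4\bar p$ and $\varepsilon\le\frac12$, we have $m\ge16\bar pL$. The exponential in (11) is then less than $\frac65$, so
$$m\varepsilon^2<\tfrac65\big(\tfrac n2+wnL\big)\le w\big(\tfrac n2+\tfrac65nL\big),$$
a contradiction.

Finally, with $r=m/n^2$ and $W=w/\varepsilon^2$, inequality (9) implies $r<W(\frac12+\frac65\log(1+r/8))$. Hence $r=O(W\log W)$. ■

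## 6 Conclusion

The recentering bound for multiple central cuts reduces to identity (8). The identity shows that the restoration step is feasible and that the old variables contribute only a constant to the gap. The whole term $p\log p$ comes from the $p$ new products, each equal to $\alpha^2/p$. Their contribution is exact, so (7) is accurate to within the constant $\psi(-\eta)$ on every instance. A smaller order for the number of Newton steps from this point would therefore require a finer analysis of Newton's method itself.

## References

[1] V. L. Basescu and J. E. Mitchell (2008), "An analytic center cutting plane approach for conic programming", *Mathematics of Operations Research* **33**, 529–551.

[2] J.-L. Goffin, Z.-Q. Luo and Y. Ye (1996), "Complexity analysis of an interior cutting plane method for convex feasibility problems", *SIAM Journal on Optimization* **6**, 638–652.

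[3] J.-L. Goffin and J.-P. Vial (1999), "A two-cut approach in the analytic center cutting plane method", *Mathematical Methods of Operations Research* **49**, 149–169.

[4] J.-L. Goffin and J.-P. Vial (2000), "Multiple cuts in the analytic center cutting plane method", *SIAM Journal on Optimization* **11**, 266–288. Statement numbers refer to HEC/Logilab Technical Report 98.10, revised October 1999.

[5] J.-L. Goffin and J.-P. Vial (2002), "Convex nondifferentiable optimization: a survey focused on the analytic center cutting plane method", *Optimization Methods and Software* **17**, 805–867.

[6] J. E. Mitchell and M. J. Todd (1992), "Solving combinatorial optimization problems using Karmarkar's algorithm", *Mathematical Programming* **56**, 245–284.

[7] J. E. Mitchell and S. Ramaswamy (2005), "Using selective orthonormalization to update the analytic center after addition of multiple cuts", *Journal of Optimization Theory and Applications* **125**, 431–451.

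[8] O. Péton and J.-P. Vial (2001), "Multiple cuts with a homogeneous analytic center cutting plane method", HEC/Logilab Technical Report 2001.1, University of Geneva.

[9] C. Roos, T. Terlaky and J.-P. Vial (1997), *Theory and Algorithms for Linear Optimization: An Interior Point Approach*, Wiley, Chichester.

[10] Y. Ye (1997), "Complexity analysis of the analytic center cutting plane method that uses multiple cuts", *Mathematical Programming* **78**, 85–104.

[11] Y. Ye (1997), *Interior Point Algorithms: Theory and Analysis*, Wiley, New York.
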